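\documentclass[aps,pra,onecolumn,nofootinbib,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Cr}{C_{\mathrm{r}}}
\newcommand{\CF}{C_{\mathrm{F}}}

\begin{document}

\title{Secure random number extraction against an eavesdropper with a bounded number of quantum gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the extraction of secure uniform random numbers when the eavesdropper has a perfect quantum memory, knows the hash function, and has unlimited classical computing power, but can apply only a bounded number of classically controlled quantum gates. Security means indistinguishability from an ideal key, and no hardness assumption is used. For $n$ independent copies of any finite-dimensional source and a budget of $2^{ng+o(n)}$ gates, we give a single-letter formula for the maximum extraction rate at every $g\ge0$. For a measurement in the computational basis, the rate is the coherence of formation at $g=0$ and falls to the relative entropy of coherence at an explicit value of $g$. The security proof extends to correlated sources that obey a spectral condition, and it tolerates one final superposition query of subexponential width to the classical computer. We also prove a one-shot bound for arbitrary classical-quantum states. As an application, entanglement-based BB84 with ideal qubit devices attains its individual-attack key rate, which is positive up to an error rate of $14.6\%$, against coherent attacks followed by subexponentially many gates. Our hash functions are drawn independently of the source, and their descriptions are longer than the gate budget.
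\end{abstract}

\maketitle

A quantum random number generator measures a quantum state and hashes the outcomes. The output should look uniform to an eavesdropper, Eve, who holds the environment of that state. If Eve is unrestricted, the legitimate user, Alice, can extract $H(X|E)$ bits per copy, where $X$ is her outcome and $E$ is the environment \cite{RK}. Hayashi and Zhu \cite{HZ} showed that the best rate of incoherent strategies is the relative entropy of coherence $\Cr$ \cite{BCP}. They also showed that it rises to the coherence of formation $\CF$ \cite{YZCM,WY} if Eve applies one and the same measurement to each copy before the hash function is chosen. They left the case of collective measurements open. The first rate has since been refined by finite-length and exponential analyses \cite{HFW,RC}.

The second rate can be far larger than the first, but it is hard to rely on. An eavesdropper with a quantum memory can wait until she has seen the hash function, and even until part of the key has been used. A key with small accessible information can fail badly in this situation \cite{KRBM}. The usual remedy is to bound Eve's quantum memory \cite{DFRSS,DFW}.

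In this paper we let Eve keep her whole system for as long as she likes, and we count the quantum gates that she applies. Her classical computation is free, so she can break any classical pseudorandom generator. We show that Alice still attains $\CF$ against subexponentially many gates, with a key that is indistinguishable from an ideal one. We then determine the rate for every exponential budget and every finite-dimensional memoryless source. The two rates of Ref.~\cite{HZ} turn out to be the ends of one curve, whose parameter is the quantum circuit size of the attack. Earlier work and the origins of our tools are discussed in Appendix~\ref{Rel}.

All systems are finite dimensional, and $\log$ has base 2. Alice obtains $X$ and outputs $f(X)\in\{1,\dots,K\}$. Eve receives $E$, the function $f$, and a value $k$. In the real experiment $k=f(X)$. In the ideal experiment $k$ is uniform and independent of everything else. Eve accepts or rejects, and her \emph{advantage} is the absolute difference of the two acceptance probabilities. Because she is given $k$, any later use of the key can be regarded as a part of her test.

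Eve stores $E$ in qubits and has any number of ancillas in the state $|0\rangle$. A \emph{gate} is an arbitrary two-qubit unitary or the measurement of one qubit. A classical \emph{controller} chooses each gate, and the final verdict, as an arbitrary function of $f$, $k$, and the earlier outcomes. Let $d_T(f)$ be the largest advantage attainable with $T$ gates. Randomizing the controller does not increase it. Without a bound on $T$, this is the usual trace distance criterion.

Our security proofs cover a wider model. A \emph{device} $\sD$ with $T$ steps holds $E$ and an arbitrarily large workspace. In each step it reads one bit from the controller, applies a two-outcome instrument, and reports the outcome. The instruments may be arbitrarily complex and may depend on all bits exchanged so far, but the device is fixed before the hash function is drawn. We write $d_{\sD}(f)$ for the largest advantage over controllers. If $E$ has $m$ qubits, a single device with
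\begin{equation}\label{steps}
O\bigl(T\log[(T+m)/\varepsilon]\bigr)
\end{equation}
steps reproduces the advantage of every $T$-gate strategy within $\varepsilon$. To see this, number the ancillas in order of use and transmit each gate with accuracy $\varepsilon/4T$.

We begin with one copy of an arbitrary classical-quantum (C-Q) state. A random function $F$ is $t$-wise independent if its values at any $t$ or fewer distinct points are independent and uniform. When $K$ is a power of two, one can take a random polynomial of degree less than $t$ over a large enough binary field and truncate its value.

\begin{theorem}\label{T1}
Suppose that every POVM on $E$, with outcome $J$, satisfies
\begin{equation}\label{meas}
\Pr\{P(X|J)>2^{-h}\}\le\varepsilon .
\end{equation}
Let $\sD$ have $T$ steps, let $t=2T+2$, and let $F$ be $t$-wise independent. Then
\begin{equation}
\E_F\, d_{\sD}(F)\le\varepsilon+2\sqrt{tK2^{-h}} .
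\end{equation}
If \eqref{meas} fails, some device with $\lceil2\log\dim E\rceil$ steps has $d_{\sD}(f)>\varepsilon-2^h/K$ for every $f$.
\end{theorem}

\begin{proof}
For a key value $k$, put
\begin{equation}\label{zeta}
\zeta_x:=K\,\mathbf 1\{F(x)=k\}-1 .
\end{equation}
Then $\E\zeta_x=0$, $\E|\zeta_x|\le2$, and $\E\zeta_x^2\le K$. A history $v$ is the list of the $2T$ bits exchanged. It determines a POVM element on $E$, and hence a posterior $P(x|v)$ that does not depend on $F$, $k$, or the controller. Let $Y_{k,v}$ be the sum of $\zeta_xP(x|v)$ over those $x$ with $P(x|v)\le2^{-h}$.

The real probability of $(k,v)$ is its ideal probability times $1+\sum_x\zeta_xP(x|v)$. So the total variation distance is the ideal expectation of $[-\sum_x\zeta_xP(x|v)]_+$. For fixed $F$ and $k$, Eve implements a POVM, to which \eqref{meas} applies. Since $-\zeta_x\le1$,
\[
d_{\sD}(F)\le\varepsilon+\frac1K\sum_k\max_v|Y_{k,v}| .
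\]
Put $b=K2^{-h}$. We may assume $tb\le1$. For a fully independent $F$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\E e^{uY_{k,v}}\le e^{u^2b}$ when $|u|\le1/b$. Taking $u=\sqrt{t/b}$ and using $y^t\le(t/e)^t(e^y+e^{-y})$, we get $\E Y_{k,v}^t\le2(tb)^{t/2}$. This moment is the same for a $t$-wise independent $F$. There are at most $4^T$ histories, so $\E\max_v|Y_{k,v}|\le(2\cdot4^T)^{1/t}\sqrt{tb}\le2\sqrt{tb}$.

For the converse, take a POVM that violates \eqref{meas}. Rescaling its elements does not change the posteriors, and the probability in \eqref{meas} is linear in the scale factors. An extremal choice of these factors gives a violating POVM with at most $(\dim E)^2$ outcomes. The device performs it and reports $J$. The controller accepts if $k=f(x)$ for one of the at most $2^h$ values $x$ with $P(x|J)>2^{-h}$.
\end{proof}

Thus secrecy against an eavesdropper who measures first can be turned into indistinguishability against one who waits, at a cost of about $\log T$ bits. For exponential $T$ this cost affects the rate, and it is in general not optimal.

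To find the optimal rate, let Alice and Eve share $n$ copies of a purification of a state $\rho$ on $A$. Alice measures each copy with a POVM $\{\Lambda_x\}_{x\in\cX}$. Every C-Q state arises in this way. The case $\Lambda_x=|x\rangle\langle x|$ covers the three-step incoherent strategies of Ref.~\cite{HZ} (incoherent unitary, measurement, hashing), since an incoherent unitary only relabels the outcomes. Define
\begin{equation}
R_g(\rho):=\sup_{\{f_n\}}\Bigl\{\liminf_{n\to\infty}\frac{\log K_n}{n}\ \Big|\ d_{T_n}(f_n)\to0\text{ whenever }T_n\le2^{ng+o(n)}\Bigr\},
\end{equation}
where $f_n$ maps $\cX^n$ to $\{1,\dots,K_n\}$.

For a state $\sigma$ on $A$, let $H(\sigma)$ be the entropy of the outcome. Write $S(Z)=-\tr Z\log Z$ for $Z\ge0$, and put
\begin{equation}
C(\sigma):=\sum_xS\bigl(\sqrt{\Lambda_x}\,\sigma\sqrt{\Lambda_x}\bigr)-S(\sigma),\qquad
\chi(\sigma):=H(\sigma)-C(\sigma).
\end{equation}
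These are $H(X|E)$ and $I(X;E)$ for a purification of $\sigma$ (cf.\ Ref.~\cite{BKB}), so both are nonnegative. For the computational basis, $C=\Cr$ and $\chi=S$. Finally, let
\begin{equation}\label{Cg}
C_g(\rho):=\min\Bigl\{\sum_jp_jC(\sigma_j)\ \Big|\ \sum_jp_j\sigma_j=\rho,\ \ \sum_jp_j\chi(\sigma_j)\le g\Bigr\}.
\end{equation}
The $\sigma_j$ may be mixed. By Carath\'eodory's theorem, a finite ensemble attains the minimum.

\begin{theorem}\label{T2}
For every $\rho$, every POVM, and every $g\ge0$,
\begin{equation}
R_g(\rho)=C_g(\rho).
\end{equation}
If $0\le R<C_g(\rho)$, there are $c>0$ and functions $f_n$ with $K_n=\lfloor2^{nR}\rfloor$ such that $d_T(f_n)\le2^{-cn}$ for $T\le2^{n(g+c)}$ and all large $n$. If $R>C_g(\rho)$, every sequence $f_n$ with $K_n\ge2^{nR}$ has $d_T(f_n)\to1$ for $T=2^{ng}\poly(n)$.
\end{theorem}

The proof is in Appendix~\ref{PT2}. The formula describes an optimal attack. Eve measures each copy weakly, so that Alice's system is left in $\sigma_j$. Her controller lists the strings that fit both the outcomes and $k$. She then tests the remaining quantum state against each string on the list. The constraint in \eqref{Cg} ensures that the list is short enough for her budget.

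Pure states have $\chi=0$, and $H$ is concave. Hence $C_0(\rho)$ is the convex roof of $H$, which equals $H(X)$ minus Eve's accessible information. For $g\ge\chi(\rho)$, data processing gives $C_g(\rho)=C(\rho)$. In the computational basis we can say exactly where this value is reached. Write $\rho=\bigoplus_lq_l\rho_l$ with normalized blocks $\rho_l$, using the finest partition of the basis that makes $\rho$ block diagonal.

\begin{corollary}\label{C1}
For the computational basis, $R_0(\rho)=\CF(\rho)$. Moreover, $R_g(\rho)=\Cr(\rho)$ if and only if $g\ge\sum_lq_lS(\rho_l)$.
\end{corollary}

At $g=0$ this is the known condition for $\CF=\Cr$ \cite{WY,HZ}. A generic state has one block, so every exponent $g<S(\rho)$ leaves Alice a rate above $\Cr(\rho)$.

As an example, let $\rho$ be completely mixed in dimension $D$. Let Alice measure in one of two mutually unbiased bases, chosen uniformly, and let $X$ record the basis and the result. Then $\chi=S$, and the uncertainty relation of Ref.~\cite{BCCRR} reads $H(\sigma)\ge1+\frac12[\log D+S(\sigma)]$. Equality holds for basis vectors and for the completely mixed state. Mixing these in \eqref{Cg} gives
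\begin{equation}
R_g=1+\tfrac12(\log D-g),\qquad 0\le g\le\log D .
\end{equation}
An unrestricted Eve allows only one bit per copy, whatever $D$ is. The slope is $-1/2$, whereas Theorem~\ref{T1} alone would give $-1$.

The security part of Theorem~\ref{T2} follows from a statement that needs no independence between the copies. Let $G$ be a Hermitian operator on $A$ and let $\lambda\in[0,1]$. Call $(G,\lambda)$ \emph{admissible} if
\begin{equation}\label{adm}
C(\sigma)+\lambda\chi(\sigma)\ge\tr\sigma G\quad\text{for all states }\sigma\text{ on }A .
\end{equation}
Let $G_n$ be the sum of $G$ over the $n$ systems, and let $\Pi_\gamma$ be its spectral projector for $[n\gamma,\infty)$.

We also strengthen Eve. A device with a \emph{final query} of width $w$ does the following after its last step. It exposes a register of $w$ qubits. The controller applies any diagonal unitary $\Omega$ to that register, and the device obtains the verdict from a two-outcome measurement determined by the history. Here $\Omega$ may depend on $f$, $k$, and the history. This includes one parallel round of superposition queries to any Boolean function, however hard to compute.

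\begin{theorem}\label{T3}
Let $(G,\lambda)$ be admissible, let $R,g\ge0$, and let $\gamma>R+\lambda g$. There is $c>0$ such that the following holds for all large $n$. Let $\psi$ be any state on $A^nE$ whose marginal on $A^n$ is supported on $\Pi_\gamma$. Let $\sD$ be any device with at most $2^{n(g+c)}$ steps and possibly a final query of width at most $2^{cn}$. Let $F$ be a uniformly random function on $\cX^n$ with $K\le2^{nR}$ values, drawn independently of $\psi$ and $\sD$. Then
\begin{equation}
\E_F\,d_{\sD}(F)\le2^{-cn}.
\end{equation}
\end{theorem}

The proof occupies Appendices~\ref{Hash}--\ref{PT3}. While a string has a small posterior probability, Eve's instructions are too short to exploit its hash value. Once the posterior is large, an uncertainty relation shows that her measurements have destroyed the quantum information she would need. The difficulty is that different strings cross this threshold at exponentially many different times. We handle this by a multiscale decomposition of the conditional state of Alice's system.

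The support condition can be certified by sampling. Consider entanglement-based BB84 \cite{BBM} with ideal qubit devices. Alice and Bob abort if the error rate observed in either basis exceeds $Q$. Otherwise they announce a hash function and use one-way post-processing, as specified in Appendix~\ref{QKD}. Let $h_2$ be the binary entropy.

\begin{corollary}\label{C2}
Let $0\le Q<(2-\sqrt2)/4\approx14.6\%$. Suppose Eve prepares all pairs in an arbitrary joint state, keeps $2^{O(n)}$ qubits, and afterwards applies at most $T=2^{o(n)}$ gates, where $T$ is known to Alice and Bob. Then every key rate below
\begin{equation}\label{bb}
h_2\Bigl(\tfrac12+\sqrt{Q(1-Q)}\Bigr)-h_2(Q)
\end{equation}
is attained with vanishing advantage and vanishing probability of accepting unequal keys.
\end{corollary}

The rate \eqref{bb} was derived by Fuchs et al.\ for attacks on individual signals \cite{FGGNP}. The Shor--Preskill rate $1-2h_2(Q)$, which holds against an unrestricted Eve, vanishes near $11\%$ \cite{SP}.

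\medskip
{\it Conclusion:\quad}
We determined the secure extraction rate of every finite-dimensional memoryless source as a function of the exponent of Eve's quantum gate count. For subexponential counts, the accessible information governs security even though Eve keeps her state and sees the hash function and the key. This gives the coherence of formation an operational meaning under a criterion that survives later use of the key, as long as the total gate budget is respected.

The price is a long public description of the hash function. For $T=2^{o(n)}$ gates, a polynomial of degree $O(nT)$ suffices, so Alice's classical work exceeds Eve's quantum work by a factor $\poly(n)$. For $g>0$ we use a fully random function. Against general devices some such price is unavoidable, because a controller could upload a short description and let the device perform the optimal measurement. Our results do not cover several sequential superposition queries, or quantum advice that depends on $f$ and is supplied before the adaptive stage.

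\appendix

\section{A hashing lemma on a spectral subspace}\label{Hash}

For $x\in\cX^n$, write $\Lambda_x=\Lambda_{x_1}\otimes\dots\otimes\Lambda_{x_n}$. Fix $k$, let $F$ be uniformly random, and define $\zeta_x$ by \eqref{zeta}. For $\cS\subseteq\cX^n$ put
\[
\Gamma_{\cS}:=\sum_{x\in\cS}\zeta_x\Lambda_x .
\]

\begin{lemma}\label{L1}
Let $(G,\lambda)$ be admissible and $\delta>0$. There is $s\in(0,\frac12]$ such that, for all $n$, $\gamma$, $\cS$, and all $\xi\ge0$ supported on $\Pi_\gamma$,
\begin{align}
\E_F\bigl\|\sqrt\xi\,\Gamma_{\cS}\sqrt\xi\bigr\|_1&\le2\bigl(K^{1-\lambda}|\cS|^\lambda2^{-n(\gamma-\delta)}\bigr)^s\tr\xi,\label{La}\\
\sum_{x\in\cS}\tr\xi\Lambda_x&\le\bigl(|\cS|\,2^{-n(\gamma-\delta)}\bigr)^s\tr\xi .\label{Lb}
\end{align}
\end{lemma}

\begin{proof}
Put $1/\alpha=1-(1-\lambda)s$ and $1/q=1-s$, so that $1\le\alpha\le q\le2$. For a state $\sigma$ on one copy of $A$, define
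\[
L_x=\sqrt{\Lambda_x}\,2^{sG/2},\qquad Z_x=L_x\sigma^{1/\alpha}L_x^\dagger,\qquad Z_x^0=\sqrt{\Lambda_x}\,\sigma\sqrt{\Lambda_x},\qquad p_x=\tr Z_x^0 .
\]
The expansion $z^{1+a}=z+az\ln z+O(a^2)$ is uniform on bounded subsets of $[0,\infty)$, and $S$ is uniformly continuous on bounded sets of positive operators. With $\hat s=s\ln2$ we therefore have, uniformly in $\sigma$,
\begin{align*}
\sum_x\tr Z_x&=1+\hat s\,[\tr\sigma G+(1-\lambda)S(\sigma)]+o(s),\\
\|Z_x\|_\alpha^q&=\tr Z_x-\hat s(1-\lambda)S(Z_x^0)+\hat s\lambda\,p_x\log p_x+o(s).
\end{align*}
By \eqref{adm}, for all sufficiently small $s$ and all $\sigma$,
\begin{equation}\label{one}
\sum_x\|Z_x\|_\alpha^q=1+\hat s\,[\tr\sigma G-C(\sigma)-\lambda\chi(\sigma)]+o(s)\le2^{qs\delta}.
\end{equation}

Epstein's theorem states that $\sigma\mapsto\tr(L\sigma^{1/\alpha}L^\dagger)^\alpha$ is concave for $\alpha\ge1$ \cite{Epstein}. For $L=L_x\otimes I_B$ this function is invariant under unitaries on $B$. Averaging over them gives
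\[
\bigl\|(L_x\otimes I)\sigma_{AB}^{1/\alpha}(L_x\otimes I)^\dagger\bigr\|_\alpha\le\bigl\|L_x\sigma_A^{1/\alpha}L_x^\dagger\bigr\|_\alpha .
\]
So \eqref{one} and homogeneity yield $\sum_x\|(L_x\otimes I)\tau(L_x\otimes I)^\dagger\|_\alpha^q\le2^{qs\delta}\|\tau\|_\alpha^q$ for every system $B$ and every $\tau\ge0$ on $AB$.

We may assume $\tr\xi=1$. Apply the last inequality to the $n$ systems in turn, starting from $\tau=2^{-sG_n/2}\xi^{1/\alpha}2^{-sG_n/2}$. The support condition gives $\|\tau\|_\alpha\le2^{-sn\gamma}$. The resulting operators $\sqrt{\Lambda_x}\xi^{1/\alpha}\sqrt{\Lambda_x}$ have the same nonzero eigenvalues as $Y_x:=\xi^{1/2\alpha}\Lambda_x\xi^{1/2\alpha}$. Hence $(\sum_x\|Y_x\|_\alpha^q)^{1/q}\le2^{-sn(\gamma-\delta)}$. Since $1/\alpha-1/q=\lambda s$, H\"older's inequality gives
\begin{equation}\label{ur}
\Bigl(\sum_{x\in\cS}\|Y_x\|_\alpha^\alpha\Bigr)^{1/\alpha}\le|\cS|^{\lambda s}\,2^{-sn(\gamma-\delta)} .
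\end{equation}
Because $\chi\ge0$, the pair $(G,1)$ is also admissible. For that pair, \eqref{ur} is \eqref{Lb}. We take $s$ small enough for both pairs.

For \eqref{La} we interpolate as in Ref.~\cite{Dupuis}. Consider the linear map $(Y_x)\mapsto\sum_x\zeta_xY_x$ from $\ell_p(S_p)$ to $L_p(S_p)$, where $S_p$ is the Schatten class. Its norm is at most $2$ for $p=1$ by the triangle inequality, and at most $\sqrt K$ for $p=2$ by orthogonality. By the Riesz--Thorin theorem, its norm is at most $2K^{1-1/\alpha}=2K^{(1-\lambda)s}$ for $p=\alpha$. H\"older's inequality also gives $\|\sqrt\xi\,\Gamma_{\cS}\sqrt\xi\|_1\le\|\sum_{x\in\cS}\zeta_xY_x\|_\alpha$. Together with \eqref{ur}, this proves \eqref{La}.
\end{proof}

For the next two appendices, fix $\delta>0$ with
\begin{equation}\label{delta}
\gamma\ge R+\lambda g+5\delta,
\end{equation}
and take $s$ from Lemma~\ref{L1}. We allow $T\le2^{n(g+\delta)}$ steps and a query of width $w\le2^{\delta n}$. A device without a query is a special case, since one extra step can upload the verdict. Put $d=\dim A$. Implied constants do not depend on $n$, $\psi$, or the device.

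Alice's measurement commutes with Eve's actions, so we postpone it. Each history then determines a conditional state of $A^n$, which is supported on $\Pi_\gamma$.

\section{Effect of the final query}\label{Query}

Fix a complete history, with conditional state $\sigma$. Let $\eta_\Omega$ be the unnormalized state of $A^n$ on acceptance when the query is $\Omega$. Then $0\le\eta_\Omega\le\sigma$. The next lemma adapts the spectral relaxation of Lombardi, Ma, and Wright \cite{LMW}.

\begin{lemma}\label{L2}
For every $\cS$, we have $\E_F\sup_\Omega|\tr\eta_\Omega\Gamma_{\cS}|=O(2^{-s\delta n})$.
\end{lemma}

\begin{proof}
Purify the state just before the query. For each basis value of the query register, take a Schmidt decomposition between $A^n$ and the rest. This writes the state as $\sum_j\sqrt{\mu_j}\,|\phi_j\rangle|j\rangle$ with $M\le2^wd^n$ terms. The $\phi_j$ are unit vectors in the range of $\Pi_\gamma$, and the $|j\rangle$ are orthonormal eigenvectors of every $\Omega$. Put
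\[
|u\rangle=\Omega\sum_j\sqrt{\mu_j}\,|j\rangle,\qquad D_x=\sum_j\sqrt{\Lambda_x}|\phi_j\rangle\otimes|j\rangle\langle j| .
\]
If $P$ is the accepting POVM element, then $\tr\eta_\Omega\Lambda_x=\langle u|D_x^\dagger(I\otimes P)D_x|u\rangle$.

Split $D_x=D_x'+D_x''$, where $D_x'$ keeps the terms with $\langle\phi_j|\Lambda_x|\phi_j\rangle\le2^{-n(R+2\delta)}$. The norms of $D_xu$, $D_x'u$, and $D_x''u$ do not depend on $\Omega$, and $\sum_x\|D_xu\|^2=1$. For each $j$, at most $2^{n(R+2\delta)}$ strings exceed the threshold. So \eqref{Lb} and \eqref{delta} give $\sum_x\|D_x''u\|^2\le2^{-2s\delta n}$. With $A_x=D_x'^\dagger(I\otimes P)D_x'$, we obtain
\[
\sup_\Omega|\tr\eta_\Omega\Gamma_{\cS}|\le\Bigl\|\sum_{x\in\cS}\zeta_xA_x\Bigr\|_\infty+2\sum_x|\zeta_x|\,\|D_xu\|\,\|D_x''u\| .
\]
By the Cauchy--Schwarz inequality, the last term has mean at most $4\cdot2^{-s\delta n}$.

The matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp} says that independent centered Hermitian $M\times M$ matrices with $\|B_x\|_\infty\le b$ and $\|\sum_x\E B_x^2\|_\infty\le b$ satisfy
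\[
\E\Bigl\|\sum_xB_x\Bigr\|_\infty\le\sqrt{2b\ln2M}+\tfrac13b\ln2M .
\]
We have $0\le A_x\le2^{-n(R+2\delta)}I$ and $\sum_xA_x\le I$. So the inequality applies to $B_x=\zeta_xA_x$ with $b=2^{-2\delta n}$. Since $\ln2M=O(2^{\delta n})$ and $s\le\frac12$, the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{PT3}

Fix $k$ and write $\Gamma=\Gamma_{\cX^n}$. A deterministic controller defines an accepting POVM element $P_E$ on $E$. Put $\Delta=\tr\psi(\Gamma\otimes P_E)$. The advantage is the absolute value of the average of $\Delta$ over $k$. It therefore suffices to show that $\E_F\sup|\Delta|$ is exponentially small, where the supremum is over controllers.

\medskip\noindent{\it Step 1: Fair coins.}
Consider a step that reports $1$ with probability $u$ and changes the conditional state to $\sigma^0$ or $\sigma^1$. We simulate it by tossing fair coins for the binary digits of a uniform number $z\in[0,1)$, and we report $1$ if $z<u$. After each toss we record the state $(1-u')\sigma^0+u'\sigma^1$, where $u'$ is the conditional probability that $z<u$. We use $r=\lceil\log KT\rceil+n=O(n)$ tosses per step. If the outcome is then undecided, we freeze the state and reject. This happens with total probability at most $T2^{-r}$. Since $\|\Gamma\|_\infty\le K$, it changes $\Delta$ by at most $2^{-n}$.

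Fix an integer $L\ge2(g+\delta)/(s\delta)$, and put
\[
B=\lceil(rT)^{1/L}\rceil=O(n2^{s\delta n/2}),\qquad N=B^L .
\]
Keeping the state constant after the last toss, we obtain states $\sigma_0,\dots,\sigma_N$.

A \emph{path} $\pi$ consists of $T$ instruction bits and $rT$ coins, so there are at most $2^{(r+1)T}$ paths. A path determines all the $\sigma_i$ without reference to $F$. A controller determines a distribution over paths, whose expectation we denote by $\E_\pi$. Under this distribution $\sigma_i$ is a martingale. Since the coins are fair, $\sigma_i\le2\sigma_{i-1}$. Up to the error $2^{-n}$, we have $\Delta=\E_\pi\tr\eta\Gamma$. Here $\eta=\eta_\Omega$ for the chosen query, and we set $\eta_\Omega=0$ on frozen paths.

\medskip\noindent{\it Step 2: A stopping time for each string.}
For $1\le i\le N$, let $\ell(i)$ be the largest $\ell$ such that $B^\ell$ divides $i$. Let $a(i)$ be the largest multiple of $B^{\ell(i)+1}$ below $i$. Set $\ell(0)=L+1$ and
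\[
h=R+g+3\delta,\qquad\kappa=2^{\delta n/(L+1)},\qquad\theta_i=2^{-nh}\kappa^{L+1-\ell(i)} .
\]
Then $2^{-nh}\le\theta_i\le2^{-n(h-\delta)}$ and $\theta_{a(i)}\le\theta_i/\kappa$.

Let $p_i(x)=\tr\sigma_i\Lambda_x$. Let $\cS_i$ be the set of strings for which $i$ is the first time with $p_i(x)>\theta_i$, and let $\cS_\infty$ contain the remaining strings. Then $|\cS_i|\le2^{nh}$ for $0\le i\le N$. By \eqref{La} and \eqref{delta}, for each fixed path and each $\xi\ge0$ supported on $\Pi_\gamma$,
\begin{equation}\label{small}
\E_F\bigl\|\sqrt\xi\,\Gamma_{\cS_i}\sqrt\xi\bigr\|_1\le2\cdot2^{-s\delta n}\tr\xi .
\end{equation}

Given the process up to time $i$, the set $\cS_i$ is fixed, and the conditional mean of $\eta$ lies between $0$ and $\sigma_i$. That mean has the form $\sqrt{\sigma_i}P'\sqrt{\sigma_i}$ with $0\le P'\le I$. Hence
\begin{align}
|\Delta|&\le2^{-n}+\bigl\|\sqrt{\sigma_0}\,\Gamma_{\cS_0}\sqrt{\sigma_0}\bigr\|_1+\E_\pi Z_\pi,\label{split}\\
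Z_\pi&:=\sum_{i=1}^N\bigl\|\sqrt{\sigma_i}\,\Gamma_{\cS_i}\sqrt{\sigma_i}\bigr\|_1+\sup_\Omega|\tr\eta_\Omega\Gamma_{\cS_\infty}| .\nonumber
\end{align}
The second term of \eqref{split} does not depend on the controller, and \eqref{small} bounds its mean.

Define $y_x=p_i(x)$ for $x\in\cS_i$ with $1\le i\le N$. Put $y_x=p_N(x)$ on $\cS_\infty$ and $y_x=0$ on $\cS_0$, and let $m_\pi=\sum_xy_x$. The bound $\sigma_i\le2\sigma_{i-1}$ and optional stopping give
\begin{equation}\label{infl}
Ky_x\le b:=2\cdot2^{-n(g+2\delta)},\qquad\E_\pi m_\pi\le1 .
\end{equation}

\medskip\noindent{\it Step 3: The mean on a fixed path.}
Using \eqref{small} with $\xi=\sigma_i$ would lose a factor $N$. We apply it only to the excess
\[
\xi_i:=(\sigma_i-2\sigma_{a})_+,\qquad a=a(i),
\]
which is also supported on $\Pi_\gamma$. Put $\Sigma=2\sigma_a+\xi_i\ge\sigma_i$. With inverses taken on the support, define
\[
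U_1=\sqrt{\sigma_i}\,\Sigma^{-1}\sqrt{2\sigma_a},\qquad U_2=\sqrt{\sigma_i}\,\Sigma^{-1}\sqrt{\xi_i}.
\]
These are contractions, because $U_1U_1^\dagger+U_2U_2^\dagger=\sqrt{\sigma_i}\,\Sigma^{-1}\sqrt{\sigma_i}\le I$. Moreover $\sqrt{\sigma_i}=V_1+V_2$, where $V_1=U_1\sqrt{2\sigma_a}$ and $V_2=U_2\sqrt{\xi_i}$.

A string $x\in\cS_i$ had not stopped at time $a$, so $p_a(x)\le\theta_a\le p_i(x)/\kappa$. It follows that
\[
\|V_1\sqrt{\Lambda_x}\|_2\le\sqrt{2p_i(x)/\kappa},\qquad\|V_2\sqrt{\Lambda_x}\|_2\le(1+\sqrt2)\sqrt{p_i(x)},
\]
and therefore
\[
\bigl\|\sqrt{\sigma_i}\Lambda_x\sqrt{\sigma_i}-V_2\Lambda_xV_2^\dagger\bigr\|_1
=\bigl\|V_1\Lambda_x\sqrt{\sigma_i}+V_2\Lambda_xV_1^\dagger\bigr\|_1\le5\kappa^{-1/2}p_i(x).
\]
Also $\|V_2\Gamma_{\cS_i}V_2^\dagger\|_1\le\|\sqrt{\xi_i}\,\Gamma_{\cS_i}\sqrt{\xi_i}\|_1$. Now \eqref{small}, the bound $\E|\zeta_x|\le2$, and Lemma~\ref{L2} give
\begin{equation}\label{mean}
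\bar Z_\pi:=\E_FZ_\pi\le2\cdot2^{-s\delta n}\sum_{i=1}^N\tr\xi_i+10\kappa^{-1/2}m_\pi+O(2^{-s\delta n}).
\end{equation}

\medskip\noindent{\it Step 4: The total excess.}
Any two states satisfy $\tr(\sigma-2\tau)_+\le S(\sigma\|\tau)$, where the right side is the relative entropy. To see this, measure the projector onto the positive part of $\sigma-2\tau$, and let $u$ and $v$ be its probabilities under $\sigma$ and $\tau$. Data processing gives
\[
S(\sigma\|\tau)\ge u\ln(u/v)-u+v\ge u-(e-1)v\ge u-2v .
\]
Put $e_i=\E_\pi S(\sigma_i)$. This sequence is nonincreasing and lies in $[0,n\log d]$. The martingale property gives
\[
\E_\pi\tr\xi_i\le\E_\pi S(\sigma_i\|\sigma_{a(i)})=e_{a(i)}-e_i .
\]
Fix $\ell$. Fewer than $B$ times $i$ with $\ell(i)=\ell$ share one value $a=a(i)$. They lie in $(a,a+B^{\ell+1})$, and these intervals are disjoint for different $a$. Summing over them, and then over $\ell$, we get
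\[
\E_\pi\sum_{i=1}^N\tr\xi_i\le(L+1)Bn\log d=O(n^22^{s\delta n/2}).
\]
With \eqref{infl} and \eqref{mean}, every controller therefore satisfies
\begin{equation}\label{avg}
\E_\pi\bar Z_\pi=O\bigl(n^22^{-s\delta n/2}+\kappa^{-1/2}\bigr).
\end{equation}

\medskip\noindent{\it Step 5: Uniformity over paths.}
The controller may depend on $F$, so we must compare $Z_\pi$ with $\bar Z_\pi$ on all paths at once. For fixed $\pi$, the variable $Z_\pi$ is a function of the independent indicators $\beta_x=\mathbf 1\{F(x)=k\}$. Each string occurs in at most one of its terms, so changing $\beta_x$ changes $Z_\pi$ by at most $Ky_x$.

Reveal the indicators one at a time. The increments of the Doob martingale of $Z_\pi$ have the form $(\beta_x-1/K)c_x$, where $c_x$ is predictable and $|c_x|\le Ky_x$. By \eqref{infl}, they are bounded by $b$ and have conditional variance at most $by_x$. Hence
\[
\E_F\exp\bigl[u(Z_\pi-\bar Z_\pi)\bigr]\le\exp(u^2bm_\pi),\qquad0<u\le1/b .
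\]
Take $u=2^{-\delta n/2}/b$, and put $W=\max_\pi(Z_\pi-\bar Z_\pi-2^{-\delta n/2}m_\pi)$. Then $\E_Fe^{uW}\le2^{(r+1)T}$, and Jensen's inequality gives
\[
\E_FW\le(r+1)T/u=O(n2^{-\delta n/2}).
\]
For every $F$ and every controller, $\E_\pi Z_\pi\le W+\E_\pi\bar Z_\pi+2^{-\delta n/2}$. Inserting this and \eqref{avg} into \eqref{split} shows that $\E_F\sup|\Delta|$ is exponentially small. \hfill$\Box$

\section{Proofs of Theorem \ref{T2} and Corollary \ref{C1}}\label{PT2}

\noindent{\it Security below $C_g(\rho)$.}
Let $R<C_g(\rho)$. The point $(\rho,g,R)$ lies outside the closed convex set
\[
\operatorname{conv}\{(\sigma,\chi(\sigma),C(\sigma))\}+\{0\}\times[0,\infty)^2 .
\]
Strict separation gives $\nu,\lambda\ge0$ and a Hermitian $G$, into which we absorb the constant term, such that
\[
\nu C(\sigma)+\lambda\chi(\sigma)\ge\tr\sigma G\ \ \text{for all }\sigma,\qquad\nu R+\lambda g<\tr\rho G .
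\]
Since $C\ge0$, we may increase $\nu$ slightly and rescale so that $\nu=1$. Pure states have $\chi=0$, so $H(\sigma)\ge\tr\sigma G$ holds for them, and by concavity for all states. Hence any $\lambda>1$ can be replaced by $1$. We thus have an admissible pair and a number $\gamma$ with $R+\lambda g<\gamma<\tr\rho G$.

By Hoeffding's inequality, $\tr\rho^{\otimes n}(I-\Pi_\gamma)$ is exponentially small. Projecting the source onto $\Pi_\gamma$ and normalizing therefore changes every advantage by an exponentially small amount. Apply Theorem~\ref{T3} to the projected state and to the device \eqref{steps} with $\varepsilon=2^{-n}$. After decreasing $c$, some realization of $F$ has the claimed property.

For the projected state, \eqref{Lb} also gives \eqref{meas} with $h=n(\gamma-2\delta)$ and $\varepsilon=2^{-s\delta n}$. By Theorem~\ref{T1}, polynomials of degree $O(nT)$ then attain every rate below $C_0(\rho)$ against $T=2^{o(n)}$ gates. Combined with the classical leftover hash lemma, the same estimate answers the question on collective measurements in Ref.~\cite{HZ} affirmatively.

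\medskip\noindent{\it A test for membership in a list.}
Let $0\le P_x\le I$ for $x$ in a nonempty list $\cL$, and put $\bar P=|\cL|^{-1}\sum_xP_x$. Let $\beta=1/n$ and $m=n^2|\cL|$. Repeat the following $m$ times. Choose $x\in\cL$ uniformly, and apply an instrument in which the outcome ``continue'' has the single Kraus operator $I-\beta P_x$. Accept on any other outcome. We claim that, for every state $\omega$ and every $x\in\cL$,
\begin{equation}\label{or}
\tr\omega P_x-\frac2n\le\Pr\{\text{accept}\}\le2n\sum_{x'\in\cL}\tr\omega P_{x'} .
\end{equation}

By linearity we may take a pure state $\varphi_0$. Let $\varphi_i$ be the unnormalized vector after $i$ outcomes ``continue''. The rejection probability is $\E\|\varphi_m\|^2$. The vectors $(I-\beta\bar P)^{m-i}\varphi_i$ form a martingale. Its increment from $i$ to $i+1$ has mean square at most
\[
\beta^2\,\E\langle\varphi_i|\bar P|\varphi_i\rangle\le\beta\bigl(\E\|\varphi_i\|^2-\E\|\varphi_{i+1}\|^2\bigr),
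\]
where we used $P_x^2\le P_x$ and $2\beta P_x-\beta^2P_x^2\ge\beta P_x$. The increments are orthogonal, so
\[
0\le\E\|\varphi_m\|^2-\langle\varphi_0|(I-\beta\bar P)^{2m}|\varphi_0\rangle\le\beta .
\]
Now \eqref{or} follows from
\[
I-2m\beta\bar P\le(I-\beta\bar P)^{2m}\le(I+2m\beta\bar P)^{-1}\le(I+2nP_x)^{-1}\le I-P_x+\frac{I}{2n}.
\]
The third inequality holds because inversion reverses the operator order. The others are scalar inequalities.

\medskip\noindent{\it The attack above $C_g(\rho)$.}
Let $\{p_j,\sigma_j\}$ attain \eqref{Cg}. There is a POVM $\{M_j\}$ on one copy of $E$ that leaves $A$ in $\sigma_j$ with probability $p_j$. Eve applies the Kraus operators $\sqrt{M_j}$ to every copy, using $O(n)$ gates. Given $j$, she still holds a purification of $\sigma_j$. So, for one copy after this instrument,
\[
H_0:=H(X|J),\qquad\chi_0:=I(X;E|J)\le g,\qquad H_0-\chi_0=C_g(\rho).
\]
Choose $\delta>0$ with $R\ge C_g(\rho)+4\delta$.

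From now on $x$ and $j$ denote strings. Let $\omega_{x,j}$ be Eve's product state given both, and let $\omega_j$ be her product state given $j$. Let $\Theta_{x,j}$ project onto the eigenvalues of $\omega_{x,j}$ that are at least $2^{-n(H(E|XJ)+\delta)}$. Let $\Theta_j$ project onto the eigenvalues of $\omega_j$ that are at most $2^{-n(H(E|J)-\delta)}$. Then $P_x:=\Theta_j\Theta_{x,j}\Theta_j$ satisfies
\begin{equation}\label{tests}
\tr\omega_jP_x\le2^{-n(\chi_0-2\delta)},\qquad\E_{x,j}\tr\omega_{x,j}P_x\to1 .
\end{equation}
The first bound follows from the rank of $\Theta_{x,j}$. The second follows from the law of large numbers and the gentle measurement lemma.

Each of these projectors can be evaluated coherently with $\poly(n)$ gates, by rotating into the local eigenbases and counting labels. To obtain the Kraus operator $I-\beta P_x$, Eve evaluates $\Theta_j$ and then $\Theta_{x,j}$ into ancillas. If both answers are positive, she rotates a flag qubit so that its amplitude on $|0\rangle$ is $1-\beta$. She undoes the two evaluations, measures the flag and the ancillas, and continues if all are zero.

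Given $j$ and $k$, the controller computes
\[
\cL=\{x:\ f_n(x)=k,\ \ P(x|j)\ge2^{-n(H_0+\delta)}\}.
\]
Eve rejects if $\cL$ is empty and accepts if $|\cL|>2^{ng}$. Otherwise she runs the membership test. This takes $2^{ng}\poly(n)$ gates.

In the ideal experiment, $\E|\cL|\le2^{n(H_0+\delta-R)}\le2^{n(\chi_0-3\delta)}$, and Eve's state given $(j,k)$ is $\omega_j$. By Markov's inequality, \eqref{or}, and \eqref{tests}, she accepts with probability at most $2^{-3\delta n}+2n2^{-\delta n}$. In the real experiment, the true string lies in $\cL$ with probability tending to one. By \eqref{or} and \eqref{tests}, she then accepts with probability tending to one. This completes the proof of Theorem~\ref{T2}. \hfill$\Box$

\medskip\noindent{\it Proof of Corollary \ref{C1}.}
At $g=0$ the constraint forces the $\sigma_j$ to be pure, and \eqref{Cg} is the definition of $\CF$. The ensemble $\{q_l,\rho_l\}$ has average coherence $\Cr(\rho)$, so the stated condition on $g$ is sufficient.

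Conversely, suppose that an ensemble has average coherence $\Cr(\rho)$. Write the purification of $\rho$ as $\sum_x|x\rangle|e_x\rangle$, omitting zero terms. The associated instrument $\{\sqrt{M_j}\}$ does not decrease $I(X;E)$. It therefore preserves the relative entropy between each normalized $e_x$ and their average. By Petz's equality theorem \cite{Petz}, one channel recovers all the $e_x$ from its output.

Apply the instrument, copy $J$, and recover. An isometric dilation of this process maps $e_x$ to $e_x\otimes a_x$ for some unit vectors $a_x$. It preserves inner products, so $a_x=a_y$ whenever $\rho_{xy}=\langle e_y|e_x\rangle\ne0$. Thus $a_x$ is constant on each block. If $\Theta_j'$ projects onto the value $j$ of the copy, then
\[
p_j(\sigma_j)_{xy}=\langle e_y|M_j|e_x\rangle=\rho_{xy}\langle a_y|\Theta_j'|a_x\rangle .
\]
So each $\sigma_j$ is a mixture of the $\rho_l$. Concavity of $S$ gives $\sum_jp_jS(\sigma_j)\ge\sum_lq_lS(\rho_l)$. \hfill$\Box$

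\section{Application to quantum key distribution}\label{QKD}

We prove Corollary~\ref{C2}. Let $\mathsf X$ and $\mathsf Z$ be the Pauli operators. The function $\mathcal E(c)=h_2\bigl((1+\sqrt{1-c^2})/2\bigr)$ is increasing and convex on $[0,1]$ \cite{Wootters}. Given a rate $R>0$ below \eqref{bb}, choose $\delta>0$ so small that $Q'=Q+\delta$ and $c_0=1-2Q'$ satisfy $c_0>0$ and
\[
R+h_2(Q')+4\delta<\gamma:=\mathcal E(c_0).
\]

Alice and Bob receive $n+2m$ pairs, where $m=\lceil\sqrt n\rceil$. They measure $m$ random pairs in the $\mathsf X$ basis and $m$ other random pairs in the $\mathsf Z$ basis. They abort if either error rate exceeds $Q$. Otherwise they measure the remaining pairs in the $\mathsf Z$ basis and obtain strings $x$ and $y$. They then draw a $t$-wise independent function $F=(F_1,F_2)$, with $t$ given by Theorem~\ref{T1} and \eqref{steps} for $\varepsilon=2^{-n}$. The two parts have $\lceil n(h_2(Q')+\delta)\rceil$ and $\lceil nR\rceil$ output bits. Alice announces $F$ and $F_1(x)$ over an authenticated channel, and her key is $F_2(x)$. Bob searches for a string within distance $nQ'$ of $y$ that has the announced value of $F_1$. We make no claim about the efficiency of this search.

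By Hoeffding's bound for sampling without replacement \cite{Hoeffding}, the probability that the tests pass while $x$ and $y$ differ in more than $nQ'$ places tends to zero. By pairwise independence, a wrong candidate exists with probability at most $2^{-\delta n}$. This proves correctness.

For secrecy, let $A$ be one pair and let $\Lambda_x=|x\rangle\langle x|\otimes I$. The observables $\mathsf Z\otimes I$ and $\mathsf X\otimes\mathsf X$ anticommute, so their squared expectations sum to at most one. Hence
\[
H(\sigma)\ge\mathcal E\bigl(|\tr\sigma(\mathsf X\otimes\mathsf X)|\bigr)\ge\tr\sigma G,\qquad
G:=\mathcal E(c_0)I+\mathcal E'(c_0)(\mathsf X\otimes\mathsf X-c_0I).
\]
So $(G,1)$ is admissible, and $\Pi_\gamma$ projects onto the states with at most $nQ'$ phase errors.

Let $\psi_z$ be the state of the key pairs and Eve, given the public test data $z$, and put $\varepsilon_z=\tr\psi_z(I-\Pi_\gamma)$. Apply the sampling bound to a hypothetical measurement of $\mathsf X\otimes\mathsf X$ on the key pairs. It shows that $\sum_{z\ \mathrm{passing}}\Pr(z)\varepsilon_z\to0$. Projecting $\psi_z$ onto $\Pi_\gamma$ changes any advantage by at most $2\sqrt{\varepsilon_z}$.

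For the projected state, \eqref{Lb} gives \eqref{meas} with $h=n(\gamma-2\delta)$ and $\varepsilon=2^{-s\delta n}$. Since $t=2^{o(n)}$, Theorem~\ref{T1} shows that $(F_1(x),F_2(x))$ is indistinguishable from a uniform pair. So is the pair in which $F_2(x)$ is replaced by a fresh uniform string, because the controller can make this replacement itself. The triangle inequality gives the secrecy of $F_2(x)$ in the presence of $F_1(x)$. \hfill$\Box$

\section{Relation with earlier work}\label{Rel}

The closest earlier results are the two rates of Hayashi and Zhu \cite{HZ} and Winter's work on weak locking \cite{Winter}. Both papers reduce the optimal rate against collective measurements to an unproved additivity property of a R\'enyi quantity. In the criteria concerned, Eve's measurement does not depend on the key. Lemma~\ref{L1} avoids the additivity question by enforcing the constraint on the average state through $G$. The unconstrained case of \eqref{Lb} is essentially the uncertainty relation of Refs.~\cite{DFRSS,Winter}. The tensorization step is in the spirit of the norm inequalities of Ref.~\cite{DJKR}.

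Computational versions of quantum entropies have been developed in Refs.~\cite{CCLVW,AA,AHRA,Meyer,Yanguez}. These works include extraction from an assumed amount of unpredictability, and separations from the usual entropies for suitably constructed states. Their complexity bounds also cover Eve's classical processing. Broadbent, Kapshikar, and Rochette \cite{BKR} obtain keyless secrecy against bounded circuits by counting them against a randomly drawn unitary. In our setting the source is given, Alice only measures and hashes, and Eve's classical computation is free. We know of no earlier determination of the secure rate in this setting.

Several tools come from elsewhere. Theorem~\ref{T1} applies to Eve's histories the union bound with $t$-wise independence that Trevisan and Vadhan used for samplable sources \cite{TV}. Lemma~\ref{L2} rests on the one-query method of Ref.~\cite{LMW}, with the truncation level supplied by Lemma~\ref{L1}. The division of time into scales in Appendix~\ref{PT3} is modeled on the Rademacher--Menshov argument, and Step~5 uses Yurinskii's martingale method for norms of independent sums. The attack builds on sequential decoding \cite{GLM}. Its membership test is a weak-measurement variant of the quantum OR procedures of Refs.~\cite{HLM,WB}, arranged to have vanishing error and a cost nearly linear in the length of the list.

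\end{document}
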